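\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\bigskip}

\begin{document}

\begin{center}
\textbf{CANCELLATION LAWS AND THE LINEAR INEQUALITIES\\ BETWEEN VOLUMES OF PARTIAL MINKOWSKI SUMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
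\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We prove a version of the R\aa dstr\"{o}m cancellation law for the volume and we localize it with respect to the separating functionals. With this tool we determine, for all $n\geq1$ and $m\geq2$, the closed convex hull of the vectors $(|\sum_{i\in S}A_{i}|)_{\emptyset\neq S\subset\{1,\dots,m\}}$, where $A_{1},\dots,A_{m}\subset\R^{n}$ are nonempty compact sets of prescribed volumes. It is a translate of an explicit polyhedral cone, and this cone depends neither on $n$ nor on the volumes. Thus, when the volumes of the summands are fixed, a linear combination of the volumes of the partial sums is either minimized by homothetic cubes or unbounded from below, and a finite test decides which case occurs. We solve the same problem when one summand is required to be convex and of positive volume. As applications, we show that the Brunn--Minkowski deficit of compact sets is fractionally superadditive, we identify the closed convex hull of the Lyusternik region of Barthe and Madiman, and we find all affine inequalities between the cardinalities of the partial sums of nonempty finite subsets of $\Z^{n}$.}

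\bigskip

\section{Introduction and notation}

The starting point of this paper is the work of Durea and Florea \cite{DF} on conic versions of the cancellation law of R\aa dstr\"{o}m \cite{Rad}. If $K$ is an ordering cone and $C$ is $K$-bounded, then a point of $A$ outside $\cl\conv(B+K)$ produces a point of $A+C$ outside $B+C+K$ (see \cite[Proposition 2.2]{DF}, and \cite[Proposition 3.1]{DS} for a weaker hypothesis on $C$). One may ask how many such points are produced. Several proofs in \cite{DF} separate the given point from a convex set and then use a point of $C$ that is extremal for the separating functional. We observe that in $\R^{n}$ this can be done for all points at once, in an injective way. Cancellation then becomes an inequality between volumes, and the question arises of finding all the inequalities of this kind.

Barthe and Madiman \cite{BM} call \emph{Lyusternik region} the set of the vectors formed by the volumes of the partial sums $A_{S}=\sum_{i\in S}A_{i}$ of $m$ nonempty compact subsets of $\R^{n}$. They raise the problem of describing it, and they solve it for $m=2$, where the Brunn--Minkowski inequality is the only constraint. For more sets, Bobkov, Madiman and Wang \cite{BMW} had conjectured that $S\mapsto|A_{S}|^{1/n}$ is fractionally superadditive. This is false in high dimensions \cite{FMMZ1}. It is true without the exponent \cite[Theorem 2]{BM}, but in that form it does not contain the Brunn--Minkowski inequality for $n\geq2$. For a convex $A_{1}$, the further inequality $|A_{1}+A_{2}+A_{3}|+|A_{1}|\geq|A_{1}+A_{2}|+|A_{1}+A_{3}|$ was proved on the line in \cite{FMMZ2}, and conjectured in all dimensions in \cite[Conjecture 3.11]{FMZ}.

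The main result, Theorem \ref{thm_main} in Section 2, describes for all $n$ and $m$ every inequality
\begin{equation}
\sum_{S}c_{S}|A_{S}|\geq\Phi(|A_{1}|,\dots,|A_{m}|)\label{eq_general}
\end{equation}
that is valid for nonempty compact sets, where the $c_{S}$ are real numbers and $\Phi$ is an arbitrary real function. Such an inequality holds if and only if it holds for homothetic cubes and the coefficients satisfy finitely many explicit linear conditions, which are the same in all dimensions. The theorem also covers the case where one summand is convex and has positive volume. Inequalities that are nonlinear in the volumes of the sums are not classified (see Remark \ref{rmk_limits}).

The proof compares certain Monge--Amp\`{e}re measures by means of a local cancellation law, and it uses several known ideas. Cutting a partial sum into pieces and translating them into a larger sum is the method of \cite{GMR} and \cite{BM}. Our pieces are continuous analogues of the cells of a mixed subdivision (see \cite{HS}, and \cite{Bih} for their use in counting points of sumsets). The combination of Brenier maps with mixed discriminants comes from \cite{ADM}, where it is applied to convex bodies. The examples which show that no inequality is missing adapt the secret sharing construction of \cite{ISN} to binary expansions. The polyhedral cone that appears is known in game theory, from Sprumont's description \cite{Spr} of the games with a population monotonic allocation scheme.

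Section 3 collects the applications. We obtain the closed convex hull of the Lyusternik region, and a fractional inequality that contains both the Brunn--Minkowski inequality and \cite[Theorem 2]{BM}. We also obtain an inequality for four sets that does not follow from fractional superadditivity, and the conjectured inequality of \cite{FMZ} with its optimal remainder in terms of the three volumes. We end with cardinalities of sumsets and with consequences for the comparison of sets in set optimization.

\bigskip

We work in $\R^{n}$, $n\geq1$, with the Euclidean inner product and norm. The Lebesgue measure of $A$ is $|A|$, its cardinality is $\#A$, and its support function is $h_{A}(u)=\sup_{x\in A}\langle u,x\rangle$. We write $\cl$, $\inte$ and $\conv$ for closure, interior and convex hull. The letter $K$ denotes a closed convex cone, and $K^{+}$ its positive dual cone. For a convex function $\varphi$, $\partial\varphi$ is the subdifferential, $\varphi^{\ast}$ is the conjugate, and $\partial\varphi(U)=\bigcup_{u\in U}\partial\varphi(u)$.

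We fix $m\geq2$, we put $I=\{1,\dots,m\}$, and we denote by $\cP$ the family of the nonempty subsets of $I$. For sets $A_{i}\subset\R^{n}$, numbers $a_{i}\geq0$ and $S\in\cP$, we write
\[
A_{S}=\sum_{i\in S}A_{i},\qquad a_{S}=\sum_{i\in S}a_{i}.
\]
The indicator vector of a family $\cF\subset\cP$ is $\one_{\cF}\in\R^{\cP}$.

\section{Cancellation laws and volumes of partial sums}

We begin with a conic cancellation law for the volume, whose proof is the model for the local law needed later. Following \cite{DS}, a set $C$ is called dually $K$-bounded if $h_{C}<+\infty$ on $-K^{+}$. This holds if $C$ is $K$-bounded, that is, contained in the sum of $K$ and a bounded set.

\begin{pr}
\label{pr_conic}Let $A,B,C\subset\R^{n}$ be nonempty, with $A$ and $C$ closed and $C$ dually $K$-bounded. Then
\[
\left|(A+C)\setminus\cl\conv(B+C+K)\right|\geq\left|A\setminus\cl\conv(B+K)\right|.
\]
\end{pr}

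\begin{pf}
The set $A+C$ is $\sigma$-compact, hence measurable. Put $B'=\cl\conv(B+K)$ and $E=A\setminus B'$, and let $P$ be the metric projection onto $B'$. For $x\in E$, the vector $u(x)=x-P(x)$ is nonzero and $h_{B'}(u(x))=\langle u(x),P(x)\rangle$. In particular, $u(x)\in-K^{+}$.

Take a sequence $(c_{k})$ dense in $C$ and put $C_{N}=\conv\{c_{1},\dots,c_{N}\}$. For $x\in E$ define $T_{N}(x)=x+c_{k}$, where $k\leq N$ is the first index such that $\langle u(x),c_{k}\rangle=h_{C_{N}}(u(x))$. The point $P(x)+c_{k}=T_{N}(x)-u(x)$ maximizes $\langle u(x),\cdot\rangle$ on the closed convex set $B'+C_{N}$, so it is the projection of $T_{N}(x)$ onto this set. Hence $T_{N}(x)$ determines $u(x)$, then $k$, and then $x$. Thus $T_{N}$ is injective. Since it is a translation on each of finitely many Borel pieces, it preserves the measure.

The Borel sets
\[
E_{N}=\left\{x\in E\mid h_{C_{N}}(u(x))>h_{C}(u(x))-\Vert u(x)\Vert^{2}\right\}
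\]
increase to $E$, because $h_{C}(u(x))$ is finite. For $x\in E_{N}$ and $u=u(x)$,
\[
\langle u,T_{N}(x)\rangle=h_{B'}(u)+\Vert u\Vert^{2}+h_{C_{N}}(u)>h_{B'}(u)+h_{C}(u)=h_{B+C+K}(u).
\]
So $T_{N}(E_{N})\subset(A+C)\setminus\cl\conv(B+C+K)$, and we let $N\rightarrow\infty$.
\end{pf}

\begin{rmk}
In $\R^{n}$ this contains \cite[Proposition 2.2]{DF}. Indeed, suppose that $x+C\subset B+C+K$ and $x\notin\cl\conv(B+K)$. If $D$ is a small closed ball centered at $0$, then the sets $x+D$, $B+D$ and $\cl C$ violate the inequality above.
\end{rmk}

The map $T_{N}$ leaves the separating functional unchanged, so the inequality holds separately over each Borel set of functionals. We need this refinement also for points inside the convex hull of a set. To assign functionals to such points we use subdifferentials, which amounts to lifting the set to $\R^{n+1}$, ordered by a vertical ray.

Let $\varphi:\R^{n}\rightarrow\R$ be convex. We call $u$ a \emph{regular point} of $\varphi$ if $\varphi$ is differentiable at $u$ and there is a symmetric positive semidefinite matrix $D^{2}\varphi(u)$ such that
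\[
\sup_{x\in\partial\varphi(w)}\Vert x-\nabla\varphi(u)-D^{2}\varphi(u)(w-u)\Vert=o(\Vert w-u\Vert)\quad\text{as }w\rightarrow u.
\]
By Alexandrov's theorem (see \cite[Theorem 14.25]{Vil}), almost every point is regular. Moreover, $D^{2}\varphi$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix measure. For a compact set $E$ and a Borel set $U$ we put
\[
\mu_{\varphi,E}(U)=|E\cap\partial\varphi(U)|.
\]
The next lemma records standard facts about Monge--Amp\`{e}re measures.

\begin{lm}
\label{lm_MA}Let $\varphi:\R^{n}\rightarrow\R$ be convex and let $E\subset\R^{n}$ be compact.

(i) The images under $\partial\varphi$ of Borel sets are Lebesgue measurable, and the images of disjoint sets meet in a null set. Moreover, $\mu_{\varphi,E}$ is a finite Borel measure, namely the image under $\nabla\varphi^{\ast}$ of the Lebesgue measure on $E\cap\inte\dom\varphi^{\ast}$.

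(ii) If $U$ is a Borel set of regular points, then $|\partial\varphi(U)|=\int_{U}\det D^{2}\varphi(u)\,du$.
\end{lm}

\begin{pf}
(i) One has $x\in\partial\varphi(u)$ if and only if $u\in\partial\varphi^{\ast}(x)$. The boundary of the convex set $\dom\varphi^{\ast}$ is null, and $\varphi^{\ast}$ is differentiable almost everywhere in its interior. So $\partial\varphi(U)$ differs from $(\nabla\varphi^{\ast})^{-1}(U)$ by a subset of a fixed null set. All the assertions follow.

(ii) The map $\nabla\varphi$ is continuous on $U$, and $U$ is the union of the relatively closed sets
\[
\left\{u\in U\mid\Vert\nabla\varphi(w)-\nabla\varphi(u)\Vert\leq k\Vert w-u\Vert\text{ for all }w\in U\text{ with }\Vert w-u\Vert<1/k\right\},\quad k\geq1.
\]
Hence $U$ splits into countably many Borel sets on which $\nabla\varphi$ is Lipschitz. Almost everywhere on such a set, a Lipschitz extension of $\nabla\varphi$ has derivative $D^{2}\varphi$. The area formula gives
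\[
\int_{U}\det D^{2}\varphi(u)\,du=\int_{\R^{n}}\#\{u\in U\mid\nabla\varphi(u)=x\}\,dx.
\]
By the proof of (i), the last integrand is at most $1$ almost everywhere.
\end{pf}

\begin{df}
A convex function $\varphi:\R^{n}\rightarrow\R$ is a potential of the nonempty compact set $A$ if $\varphi-h_{A}$ is bounded and $\partial\varphi(u)\cap A\neq\emptyset$ for every $u\in\R^{n}$.
\end{df}

For instance, if $f:A\rightarrow\R$ is continuous, then
\begin{equation}
\varphi(u)=\max_{x\in A}\left(\langle u,x\rangle-f(x)\right)\label{eq_lift}
\end{equation}
is a potential of $A$, since each maximizer is a subgradient. A translate $\varphi(\cdot-t)$ of a potential of $A$ is a potential of $A$, and a sum of potentials is a potential of the sum of the sets. If $\varphi$ is a potential of $A$, then $\dom\varphi^{\ast}=\conv A$, and $\nabla\varphi(u)\in A$ wherever the gradient exists. Lemma \ref{lm_MA} therefore gives
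\begin{equation}
\mu_{\varphi,A}(\R^{n})=|A|\qquad\text{and}\qquad\mu_{\varphi,A}(U)=\int_{U}\det D^{2}\varphi(u)\,du\label{eq_mass}
\end{equation}
for every Borel set $U$ of regular points.

The local cancellation law is the following.

\begin{pr}
\label{pr_local}Let $\varphi:\R^{n}\rightarrow\R$ be convex, let $E,C\subset\R^{n}$ be nonempty and compact, and let $\psi$ be a potential of $C$. Then, for every Borel set $U$,
\[
\mu_{\varphi+\psi,E+C}(U)\geq\mu_{\varphi,E}(U).
\]
\end{pr}

\begin{pf}
By inner regularity, we may suppose that $U$ is compact and nonempty. Take a sequence $(u_{k})$ dense in $U$ and points $c_{k}\in\partial\psi(u_{k})\cap C$, and define
\[
\psi_{N}(u)=\max_{k\leq N}\left(\psi(u_{k})+\langle c_{k},u-u_{k}\rangle\right),\quad u\in\R^{n}.
\]
Then $\psi_{N}\leq\psi$. Moreover, $\psi_{N}\rightarrow\psi$ uniformly on $U$, since $C$ is bounded and $\psi$ is uniformly continuous on $U$.

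For fixed $N$, split $U$ into Borel sets $U_{1},\dots,U_{N}$ according to the first index at which the maximum is attained, and put $E_{k}=E\cap\partial\varphi(U_{k})$. For $u\in U_{k}$ we have $c_{k}\in\partial\psi_{N}(u)$, whence
\[
E_{k}+c_{k}\subset\partial(\varphi+\psi_{N})(U_{k}).
\]
By Lemma \ref{lm_MA} (i), applied to $\varphi+\psi_{N}$, the sets $E_{k}+c_{k}$ are pairwise disjoint up to null sets. So their union $Y_{N}$ satisfies
\[
|Y_{N}|=\sum_{k\leq N}|E_{k}|=\mu_{\varphi,E}(U).
\]

Let $O$ be an open set containing $Y=(E+C)\cap\partial(\varphi+\psi)(U)$. We claim that $Y_{N}\subset O$ for large $N$. Otherwise, for infinitely many $N$ there are
\[
w_{N}\in U,\qquad x_{N}\in E\cap\partial\varphi(w_{N}),\qquad z_{N}\in C\cap\partial\psi_{N}(w_{N})
\]
with $x_{N}+z_{N}\notin O$. Along a subsequence, these points converge to some $w\in U$, $x\in E\cap\partial\varphi(w)$ and $z\in C$, and $x+z\notin O$. For every $u\in\R^{n}$,
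\[
\psi(u)\geq\psi_{N}(u)\geq\psi_{N}(w_{N})+\langle z_{N},u-w_{N}\rangle\rightarrow\psi(w)+\langle z,u-w\rangle.
\]
Thus $z\in\partial\psi(w)$ and $x+z\in Y\subset O$, a contradiction. The claim yields $|O|\geq\mu_{\varphi,E}(U)$, and the infimum over $O$ gives $|Y|\geq\mu_{\varphi,E}(U)$.
\end{pf}

We are free to choose the potentials, and the next two lemmas make this choice. The first one rests on the theorems of Brenier \cite{Bre} and McCann \cite{McC}, in the following form. If $Q=(0,1)^{n}$ and $A$ is compact with $|A|>0$, then there is a convex function $g:Q\rightarrow\R$ such that $\nabla g(u)\in A$ and $\det D^{2}g(u)=|A|$ for almost every $u\in Q$.

\begin{lm}
\label{lm_pot}Let $A\subset\R^{n}$ be nonempty and compact, and let $0<\varepsilon<1/4$. Then $A$ has a potential $\varphi$ such that $\det D^{2}\varphi\geq|A|$ almost everywhere on $(\varepsilon,1-\varepsilon)^{n}$. If $A$ is convex, then $\varphi$ can be chosen of class $C^{\infty}$.
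\end{lm}

\begin{pf}
If $|A|=0$, take $\varphi=h_{A}$. Otherwise take $g$ as above. The convex function $f(x)=\sup_{u\in Q}(\langle u,x\rangle-g(u))$ is finite on $\R^{n}$, hence continuous. Define $\varphi$ by (\ref{eq_lift}). Then $\varphi\leq g$ on $Q$, with equality at each $u$ where $\nabla g(u)$ exists and belongs to $A$. By continuity, $\varphi=g$ on $Q$. In both cases, $\det D^{2}\varphi\geq|A|$ almost everywhere on $Q$.

Let now $A$ be convex, and let $\eta$ be a smooth probability density supported in the ball of radius $\varepsilon$ centered at $0$. The function $\varphi\ast\eta$ is smooth and convex, and it differs from the Lipschitz function $\varphi$ by a bounded function. Its gradient $(\nabla\varphi)\ast\eta$ takes values in $A$, by convexity of $A$. So it is a potential of $A$. Furthermore, $D^{2}(\varphi\ast\eta)\geq(D^{2}\varphi)\ast\eta$, because the singular part of the distributional Hessian is positive semidefinite. The function $\det^{1/n}$ is increasing and concave on positive semidefinite matrices, so Jensen's inequality gives $\det D^{2}(\varphi\ast\eta)\geq|A|$ on $(\varepsilon,1-\varepsilon)^{n}$.
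\end{pf}

\begin{lm}
\label{lm_generic}For $i\in I$, let $\varphi_{i}$ be a potential of the nonempty compact set $A_{i}$, and let $Z_{i}\subset\R^{n}$ be a null Borel set. For $t=(t_{1},\dots,t_{m})\in(\R^{n})^{m}$ and $S\in\cP$, put
\[
\varphi_{S}^{t}=\sum_{i\in S}\varphi_{i}(\cdot-t_{i}),\qquad\mu_{S}^{t}=\mu_{\varphi_{S}^{t},A_{S}}.
\]
Then, for almost every $t$, one has $\mu_{S}^{t}(Z_{j}+t_{j})=0$ for all $S\in\cP$ and all $j\in I\setminus S$.
\end{lm}

\begin{pf}
Fix $S$ and $j\notin S$, and put $\Omega=\inte\conv A_{S}$. The function $(t,x)\mapsto(\varphi_{S}^{t})^{\ast}(x)$ is lower semicontinuous, and it is finite for $x\in\Omega$. So the vector $G(t,x)$ of its right partial derivatives with respect to $x$ is a Borel function on $(\R^{n})^{m}\times\Omega$. By Lemma \ref{lm_MA} (i),
\[
\mu_{S}^{t}(Z_{j}+t_{j})=\left|\{x\in A_{S}\cap\Omega\mid t_{j}\in G(t,x)-Z_{j}\}\right|.
\]
Now $G$ does not depend on $t_{j}$, and $G(t,x)-Z_{j}$ is a null set. By Tonelli's theorem, integrating first in $t_{j}$, the integral of the right-hand side with respect to $t$ is zero.
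\end{pf}

We turn to the volumes of the partial sums. They are governed by the following families.

\begin{df}
A nonempty family $\cF\subset\cP$ is rooted at $j\in I$ if every member of $\cF$ contains $j$, and if $S\in\cF$ and $S\subset T\subset I$ imply $T\in\cF$. A rooted family is proper if it contains no singleton.
\end{df}

The only rooted families that are not proper are $\cF_{i}=\{S\in\cP\mid i\in S\}$, $i\in I$.

We treat two cases together: $J=I$, where all summands are arbitrary, and $J=I\setminus\{1\}$, where the first one is convex. For $a\in[0,\infty)^{m}$, we say that $(A_{1},\dots,A_{m})$ is \emph{$(a,J)$-admissible} if the sets $A_{i}\subset\R^{n}$ are nonempty and compact, $|A_{i}|=a_{i}^{n}$ for all $i\in I$, and $A_{i}$ is convex for $i\notin J$. We denote by $V_{J}\subset\R^{\cP}$ the convex cone generated by the vectors $\one_{\cF}$, where $\cF$ is proper and rooted at an element of $J$.

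\begin{pr}
\label{pr_upper}Let $J=I$ or $J=I\setminus\{1\}$, and let $a\in[0,\infty)^{m}$. If $(A_{1},\dots,A_{m})$ is $(a,J)$-admissible, then
\[
\left(|A_{S}|-a_{S}^{n}\right)_{S\in\cP}\in V_{J}.
\]
\end{pr}

\begin{pf}
Let $W$ be the convex cone generated by $V_{J}$ and the vectors $\one_{\cF_{i}}$, $i\in I$. It is finitely generated, hence closed.

Fix $0<\varepsilon<1/4$ and take potentials $\varphi_{i}$ of $A_{i}$ as in Lemma \ref{lm_pot}, smooth for $i\notin J$. Let $Z_{i}$ be a null Borel set containing the points that are not regular for $\varphi_{i}$, with $Z_{i}=\emptyset$ for $i\notin J$. Choose $t$ as in Lemma \ref{lm_generic} with $\Vert t_{i}\Vert<\varepsilon$ for all $i$, and write $\mu_{S}=\mu_{S}^{t}$. By Proposition \ref{pr_local}, applied with $E=A_{S}$ and $C=A_{T\setminus S}$,
\begin{equation}
\mu_{S}\leq\mu_{T}\quad\text{whenever }S\subsetneq T.\label{eq_mono}
\end{equation}
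Split $\R^{n}$ into the Borel sets
\[
U_{j}=(Z_{j}+t_{j})\setminus\bigcup_{i<j}(Z_{i}+t_{i})\quad(j\in J),\qquad R=\R^{n}\setminus\bigcup_{j\in J}U_{j}.
\]
Every $u\in R$ is a regular point of every $\varphi_{S}^{t}$, with Hessian $\sum_{i\in S}H_{i}(u)$, where $H_{i}(u)=D^{2}\varphi_{i}(u-t_{i})$. Hence (\ref{eq_mass}) gives
\begin{equation}
|A_{S}|=\sum_{j\in J}\mu_{S}(U_{j})+\int_{R}\det\Big(\sum_{i\in S}H_{i}(u)\Big)du.\label{eq_split}
\end{equation}

Consider first the terms $\mu_{S}(U_{j})$. They increase with $S$ by (\ref{eq_mono}), and they vanish for $j\notin S$ by the choice of $t$. So for $\tau>0$ the family $\{S\in\cP\mid\mu_{S}(U_{j})>\tau\}$ is empty or rooted at $j$. Integrating its indicator vector with respect to $\tau$, we get $(\mu_{S}(U_{j}))_{S\in\cP}\in W$.

For the last term of (\ref{eq_split}) we use the mixed discriminant $\mathcal{D}$, the symmetric multilinear form with $\mathcal{D}(H,\dots,H)=\det H$. For positive semidefinite matrices it satisfies (see \cite{Gar})
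\[
\mathcal{D}(M_{1},\dots,M_{n})\geq(\det M_{1})^{1/n}\cdots(\det M_{n})^{1/n}\geq0.
\]
Almost everywhere on the cube $(2\varepsilon,1-2\varepsilon)^{n}$, whose volume is $\theta=(1-4\varepsilon)^{n}$, we have $\det H_{i}\geq a_{i}^{n}$ for all $i$. Therefore, for $\iota=(i_{1},\dots,i_{n})\in I^{n}$,
\[
d_{\iota}:=\int_{R}\mathcal{D}(H_{i_{1}}(u),\dots,H_{i_{n}}(u))\,du-\theta a_{i_{1}}\cdots a_{i_{n}}\geq0.
\]
These numbers are finite, by (\ref{eq_split}) for $S=I$. Multilinearity gives
\[
\int_{R}\det\Big(\sum_{i\in S}H_{i}(u)\Big)du-\theta a_{S}^{n}=\sum_{\iota\in S^{n}}d_{\iota}=\sum_{\iota\in I^{n}}d_{\iota}\one_{\mathcal{G}_{\iota}}(S),
\]
where $\mathcal{G}_{\iota}=\{S\in\cP\mid i_{1},\dots,i_{n}\in S\}$. If all entries of $\iota$ equal $i$, then $\mathcal{G}_{\iota}=\cF_{i}$. Otherwise $\mathcal{G}_{\iota}$ is proper and rooted at two different indices, at least one of which is in $J$. In both cases $\one_{\mathcal{G}_{\iota}}\in W$.

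We have shown that $(|A_{S}|-\theta a_{S}^{n})_{S\in\cP}\in W$. Letting $\varepsilon\rightarrow0$, we get $(|A_{S}|-a_{S}^{n})_{S\in\cP}\in W$. In a representation of this vector by the generators of $W$, the coefficient of $\one_{\cF_{i}}$ equals the coordinate indexed by $\{i\}$, which is $|A_{i}|-a_{i}^{n}=0$. So the vector belongs to $V_{J}$.
\end{pf}

Next we show that every generator of $V_{J}$ is needed, whatever the volumes of the summands $A_{i}$, $i\in J$, are.

\begin{pr}
\label{pr_lower}Let $a\in[0,\infty)^{m}$, and let either $J=I$, or $J=I\setminus\{1\}$ and $a_{1}>0$. Let $\cF$ be a proper family rooted at $j\in J$, and let $c\in\R^{\cP}$ satisfy $\sum_{S\in\cF}c_{S}<0$. Then $\sum_{S\in\cP}c_{S}|A_{S}|$ is unbounded from below on the $(a,J)$-admissible tuples.
\end{pr}

\begin{pf}
Choose an integer $\ell\geq1$ such that
\begin{equation}
\sum_{S\in\cF}c_{S}+m2^{-\ell}\sum_{S\in\cP}|c_{S}|<0.\label{eq_ell}
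\end{equation}
Let $T_{1},\dots,T_{r}$ be the members of $\cP\setminus\cF$. All singletons are among them. If $J=I$, put $s=0$. If $J=I\setminus\{1\}$, order the list so that the members containing $1$ are $T_{1},\dots,T_{s}$. In both cases $s<r$. Extend the list to a sequence $(T_{k})_{k\geq1}$ by repeating $T_{s+1},\dots,T_{r}$ periodically.

Divide the positive integers into the blocks $L_{k}=\{(k-1)\ell+1,\dots,k\ell\}$, and define the compact sets
\[
E_{i}=\Big\{\sum_{p\geq1}\xi_{p}2^{-p}\;\Big|\;\xi_{p}\in\{0,1\},\text{ and }\xi_{p}=0\text{ whenever }p\in L_{k}\text{ and }i\in T_{k}\Big\}\subset[0,1].
\]
They have the following properties.

(a) If $i\in J$, then $\{i\}$ occurs infinitely often in $(T_{k})$. So infinitely many digits are forced to vanish, and $E_{i}$ is null. If $1\notin J$, then $E_{1}=[0,2^{-s\ell}]$.

(b) If $S\in\cF$, then $S$ is contained in no $T_{k}$. So each digit is allowed for some $i\in S$, and $[0,1]\subset\sum_{i\in S}E_{i}$.

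(c) If $i\in T_{k}$, then $E_{i}\subset\Gamma_{k}:=2^{-(k-1)\ell}\Z+[0,2^{-k\ell}]$.

Put $\lambda=1$ if $J=I$, and $\lambda=2^{s\ell}a_{1}>0$ otherwise. Let $b_{i}=a_{i}/\lambda$, and fix an integer $M\geq1$ with $b_{i}/M\leq2^{-r\ell}$ for all $i$. The set
\[
P_{i}=\{0,\dots,M-1\}^{n}+[0,b_{i}/M]^{n}
\]
has volume $b_{i}^{n}$ and is contained in $\Gamma_{k}^{n}$ for every $k\leq r$. Here and below, powers of sets are Cartesian powers. For an integer $N\geq M$, define
\[
B_{j}=\left(E_{j}^{n}+\{0,\dots,N-1\}^{n}\right)\cup P_{j},\qquad B_{i}=E_{i}^{n}\cup P_{i}\quad(i\in J\setminus\{j\}),
\]
and, if $1\notin J$, $B_{1}=E_{1}^{n}=[0,b_{1}]^{n}$. By (a), the sets $A_{i}=\lambda B_{i}$ form an $(a,J)$-admissible tuple.

All the sums $B_{S}$ lie in $[0,N+mM]^{n}$. If $S\in\cF$, then $j\in S$, and (b) gives $[0,N]^{n}\subset B_{S}$. Hence $N^{-n}|B_{S}|\rightarrow1$ as $N\rightarrow\infty$.

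If $S\notin\cF$, then $S=T_{k}$ for some $k\leq r$, and (c) gives $B_{i}\subset\Gamma_{k}^{n}$ for all $i\in S$. So the first coordinate of each point of $B_{S}$ belongs to $2^{-(k-1)\ell}\Z+[0,m2^{-k\ell}]$. This set has measure at most $m2^{-\ell}$ in each interval of length one, whence $|B_{S}|\leq m2^{-\ell}(N+mM)^{n}$.

By (\ref{eq_ell}), it follows that $\limsup_{N}N^{-n}\sum_{S\in\cP}c_{S}|B_{S}|<0$. Since $|A_{S}|=\lambda^{n}|B_{S}|$ and $\lambda$ does not depend on $N$, the proof is complete.
\end{pf}

The two propositions together give the main result.

\begin{thm}
\label{thm_main}Let $n\geq1$, $m\geq2$ and $a\in[0,\infty)^{m}$. Let either $J=I$, or $J=I\setminus\{1\}$ and $a_{1}>0$. Then
\begin{equation}
\cl\conv\left\{(|A_{S}|)_{S\in\cP}\mid(A_{1},\dots,A_{m})\text{ is }(a,J)\text{-admissible}\right\}=(a_{S}^{n})_{S\in\cP}+V_{J}.\label{eq_main}
\end{equation}
More precisely, for each $c\in\R^{\cP}$ the following alternative holds.

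(i) If $\sum_{S\in\cF}c_{S}\geq0$ for every proper family $\cF$ rooted at an element of $J$, then every $(a,J)$-admissible tuple satisfies
\[
\sum_{S\in\cP}c_{S}|A_{S}|\geq\sum_{S\in\cP}c_{S}\Big(\sum_{i\in S}|A_{i}|^{1/n}\Big)^{n},
\]
with equality for the cubes $A_{i}=[0,a_{i}]^{n}$.

(ii) Otherwise, the left-hand side is unbounded from below on the $(a,J)$-admissible tuples.
\end{thm}

\begin{pf}
The inequality in (i) follows from Proposition \ref{pr_upper}, and for the cubes one has $A_{S}=[0,a_{S}]^{n}$. Assertion (ii) is Proposition \ref{pr_lower}. Thus every linear functional has the same infimum on the two sides of (\ref{eq_main}). Both sides are nonempty, closed and convex, so they coincide by the separation theorem.
\end{pf}

In particular, (\ref{eq_general}) holds for all nonempty compact sets if and only if $c$ satisfies the condition in (i) with $J=I$, and $\Phi(a_{1}^{n},\dots,a_{m}^{n})\leq\sum_{S}c_{S}a_{S}^{n}$ for all $a\in[0,\infty)^{m}$.

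\begin{rmk}
\label{rmk_limits}The convex hull cannot be omitted in (\ref{eq_main}). Indeed, compact sets satisfy Ruzsa's inequality $|A_{1}||A_{2}+A_{3}|\leq|A_{1}+A_{2}||A_{1}+A_{3}|$ (see \cite{Ruz} and \cite[(14)]{FMZ}). If $m\geq3$, $a_{1}>0$ and $\cF=\{S\in\cP\mid2,3\in S\}$, then the vector $(a_{S}^{n})_{S}+\tau\one_{\cF}$ violates it for large $\tau$.

The assumption $a_{1}>0$ in the convex case is not needed for (i). It cannot be dropped in (ii), since a nonempty convex null subset of the line is a point. We do not determine the inequalities that hold when two or more summands are required to be convex.
\end{rmk}

\section{Some applications}

We first let the volumes of the summands vary. The Lyusternik region of \cite{BM} is, apart from a zero coordinate indexed by the empty set,
\[
\Lambda_{n}(m)=\left\{(|A_{S}|)_{S\in\cP}\mid A_{1},\dots,A_{m}\subset\R^{n}\text{ nonempty and compact}\right\}.
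\]

\begin{cor}
\label{cor_region}Let $c\in\R^{\cP}$. The inequality $\sum_{S}c_{S}|A_{S}|\geq0$ holds for all nonempty compact sets $A_{1},\dots,A_{m}\subset\R^{n}$ if and only if $\sum_{S\in\cF}c_{S}\geq0$ for every rooted family $\cF$. Consequently, $\cl\conv\Lambda_{n}(m)$ is the convex cone generated by the indicator vectors of the rooted families, and it does not depend on $n$.
\end{cor}

\begin{pf}
Suppose that the inequality holds. The condition for proper families follows from Theorem \ref{thm_main} (ii). For $\cF_{i}$, take a unit cube as $A_{i}$ and $\{0\}$ as each of the other sets.

Conversely, in the notation of the proof of Proposition \ref{pr_upper},
\[
(a_{S}^{n})_{S\in\cP}=\sum_{\iota\in I^{n}}a_{i_{1}}\cdots a_{i_{n}}\one_{\mathcal{G}_{\iota}}.
\]
So the right-hand side in Theorem \ref{thm_main} (i) is nonnegative. The last assertion follows by separation, since dilating the sets shows that $\Lambda_{n}(m)$ is a cone.
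\end{pf}

Thus a linear inequality that is valid on the line is valid in all dimensions. By Theorem \ref{thm_main} (i), it then remains valid when each volume is replaced by the \emph{Brunn--Minkowski deficit}
\[
\delta(S)=|A_{S}|-\Big(\sum_{i\in S}|A_{i}|^{1/n}\Big)^{n}.
\]
We now list some particular cases. Recall that a fractional partition of $T\in\cP$ is a system of numbers $\beta_{S}\geq0$, $\emptyset\neq S\subset T$, with $\sum_{S\ni i}\beta_{S}=1$ for each $i\in T$. A function $v$ on $\cP$ is fractionally superadditive if $v(T)\geq\sum_{S}\beta_{S}v(S)$ for all such $T$ and $\beta$.

\begin{cor}
\label{cor_ineq}Let $A_{1},\dots,A_{m}\subset\R^{n}$ be nonempty and compact, and put $a_{i}=|A_{i}|^{1/n}$.

(i) The deficit $\delta$ is fractionally superadditive.

(ii) If $m\geq4$, then
\[
\delta(\{1,2,3\})+\delta(\{2,3,4\})\geq\delta(\{1,2\})+\delta(\{2,3\})+\delta(\{3,4\}),
\]
and the same inequality holds with $|A_{S}|$ in place of $\delta(S)$.

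(iii) If $m\geq3$ and $A_{1}$ is convex, then
\begin{align*}
&|A_{1}+A_{2}+A_{3}|+|A_{1}|-|A_{1}+A_{2}|-|A_{1}+A_{3}|\\
&\qquad\geq(a_{1}+a_{2}+a_{3})^{n}+a_{1}^{n}-(a_{1}+a_{2})^{n}-(a_{1}+a_{3})^{n}\geq0.
\end{align*}
\end{cor}

\begin{pf}
By Proposition \ref{pr_upper} and Corollary \ref{cor_region}, it suffices to test each linear inequality on $\one_{\cF}$, where $\cF$ is rooted at some $j$. In (iii) we may take $j\neq1$.

(i) If $T\notin\cF$, then no subset of $T$ is in $\cF$. If $T\in\cF$, then $j\in T$ and $\sum_{S\in\cF}\beta_{S}\leq\sum_{S\ni j}\beta_{S}=1$.

(ii) The family cannot contain both $\{1,2\}$ and $\{3,4\}$. If it contains $\{2,3\}$, then it contains both triples and at most two of the pairs. Otherwise it contains at most one of the pairs, and if it contains one, it also contains a triple.

(iii) Since $j\neq1$, the family contains at most one of $\{1,2\}$ and $\{1,3\}$. If it contains one, it contains $\{1,2,3\}$. The last inequality follows from the convexity of $\tau\mapsto\tau^{n}$ on $[0,\infty)$.
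\end{pf}

\begin{rmk}
For the partition into singletons, (i) is the Brunn--Minkowski inequality. It also implies \cite[Theorem 2]{BM}, because $\sum_{S}\beta_{S}a_{S}^{n}\leq a_{T}^{n-1}\sum_{S}\beta_{S}a_{S}=a_{T}^{n}$. Like the inequality conjectured in \cite{BMW}, it is an equality for homothetic convex sets in every dimension. Assertion (iii) contains \cite[Conjecture 3.11]{FMZ}, and for $A_{1}=\{0\}$ it is again the Brunn--Minkowski inequality. Cubes show that its remainder is the best possible function of the three volumes.
\end{rmk}

Inequality (ii) does not follow from fractional superadditivity. This is known for cooperative games (see \cite{Spr}, \cite{NR}), and we recall a simple example.

\begin{examp}
Let $m=4$ and $v(I)=2$. For $S\neq I$, let $v(S)=1$ if $S$ contains one of the pairs $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, and $v(S)=0$ otherwise. For each $T\in\cP$ there is a set $T'\subset T$ with $\#T'=v(T)$ that meets all of these pairs contained in $T$. Then $v(S)\leq\#(S\cap T')$ for $S\subset T$, so $v$ is fractionally superadditive. However, (ii) would read $2\geq3$. Hence $\cl\conv\Lambda_{n}(4)$ is strictly smaller than the cone of nonnegative fractionally superadditive functions.
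\end{examp}

The case of one convex summand also settles the discrete problem. The next result extends the superadditivity theorems for sets of integers in \cite{GMR} and \cite[Theorem 4]{BM}.

\begin{cor}
Let $c\in\R^{\cP}$ and $\gamma\in\R$. The inequality $\sum_{S}c_{S}\,\#A_{S}\geq\gamma$ holds for all nonempty finite sets $A_{1},\dots,A_{m}\subset\Z^{n}$ if and only if $\gamma\leq\sum_{S\in\cP}c_{S}$ and $\sum_{S\in\cF}c_{S}\geq0$ for every rooted family $\cF$.
\end{cor}

\begin{pf}
Suppose that the conditions hold. Apply Proposition \ref{pr_upper} to the $m+1$ sets $A_{0}=[0,1]^{n},A_{1},\dots,A_{m}$, with $A_{0}$ as the convex summand. For $S\in\cP$, the deficit of $S\cup\{0\}$ is $\#A_{S}-1$. If a family $\mathcal{G}$ of subsets of $I\cup\{0\}$ is rooted at $j\in I$, then so is $\{S\in\cP\mid S\cup\{0\}\in\mathcal{G}\}$. Hence $\sum_{S}c_{S}(\#A_{S}-1)\geq0$, which gives the inequality.

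Conversely, suppose that the inequality holds. Singletons give $\gamma\leq\sum_{S}c_{S}$. Let $B_{1},\dots,B_{m}\subset\R$ be nonempty and compact. For an integer $k\geq1$, let $A_{i}^{(k)}$ be the set of integers at distance at most $m$ from the dilate $kB_{i}$. For $x_{i}\in B_{i}$, $i\in S$, the integer $\lfloor k\sum x_{i}\rfloor-\sum\lfloor kx_{i}\rfloor$ lies between $0$ and $m-1$. Adding it to one of the terms $\lfloor kx_{i}\rfloor$, we see that $\lfloor k\sum x_{i}\rfloor\in A_{S}^{(k)}$. Therefore
\[
kB_{S}\subset A_{S}^{(k)}+[0,1]\subset kB_{S}+[-m^{2},m^{2}+1],
\]
and $k^{-1}\#A_{S}^{(k)}\rightarrow|B_{S}|$ by compactness. Viewing $\Z$ as a subgroup of $\Z^{n}$, we get $\sum_{S}c_{S}|B_{S}|\geq0$. It remains to apply Corollary \ref{cor_region} on the line.
\end{pf}

Finally, we return to ordered spaces. Under compactness and convexity assumptions, the excess from $A$ to $B+K$ does not change when a set is added to both terms \cite[Proposition 3.2]{DF}. Another way to measure the failure of the relation $A\subset B+K$ is the volume of the region dominated by $A$ and not by $B$,
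\[
\nu_{K}(A,B)=|(A+K)\setminus(B+K)|.
\]

\begin{cor}
If $A,B,C\subset\R^{n}$ are nonempty and compact and $B+K$ is convex, then
\[
\nu_{K}(A+C,B+C)\geq\nu_{K}(A,B).
\]
\end{cor}

\begin{pf}
The sets $A+K$ and $B+K$ are closed. Apply Proposition \ref{pr_conic} to $A+K$, $B$ and $C$.
\end{pf}

Convexity is needed here, as one sees by taking $K=\{0\}$, $A=C=[0,1]$ and $B=\{0,1\}$ in $\R$.

\begin{rmk}
Let $K=\R_{+}^{n}$. The hypervolume of a nonempty compact set $A\subset K$, with reference point $0$, is the volume of $A^{\downarrow}=(A-K)\cap K$. Arguing coordinatewise, one has $(A+B)^{\downarrow}=A^{\downarrow}+B^{\downarrow}$. Hence all the inequalities of Theorem \ref{thm_main} (i) with $J=I$ hold as well for the hypervolumes of the partial sums of nonempty compact subsets of $K$.
\end{rmk}

\end{document}
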